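\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite,hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Exact Identification of Dissipative Nonlinear Diffusions\\
without Input Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a sensing network can learn the exact dynamics of a
nonlinear source whose time-varying input is never measured or shared. For a
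deterministic source this is impossible. We prove that it is possible when the
source has a smooth, linearly parameterized, dissipative drift, is driven by
nondegenerate additive white noise, and has its full state observed
continuously by at least one node. The input may be any open-loop signal with
bounded H\"older norm of order $s>1/2$. It need not be small, sparse, periodic,
or exciting. For parameters in a known compact set, an estimator that whitens
the model residual at a fine time scale has root-mean-square error
$O(T^{-(2s-1)/(4s+1)})$ at time $T$, uniformly over the inputs. Every node
reachable from the source attains this rate, which is $T^{-1/5}$ for bounded
inputs with bounded derivative. A matching lower bound holds when the parameter
set contains a ball of stable linear systems and the input matrix has full row
rank. In that case no polynomial rate is possible for $s\le1/2$.
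\end{abstract}

\section{Introduction}

A sensing network often monitors a process that it neither models accurately
nor controls. The nodes may see the state of the process, while the commands
that drive it remain private or unmeasured. Learning the dynamics then requires
separating the response of the process from the effect of an unknown signal.

Distributed adaptive observers can recover the parameters of an autonomous
leader under excitation conditions \cite{WZC}. Wafi and Siami \cite{WS}, in
discrete time, and Wafi \cite{Wafi}, in continuous time, treat a nonlinear
source with an unknown input that is not shared. In \cite{Wafi} the input and
its derivative are bounded. The tracking errors converge when the input is
constant and the disturbance is absent, and they are input-to-state stable with
respect to the predictor mismatch and the disturbance. Exact identification is
left open. The difficulty is that a varying input supplies excitation but also
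acts as an unknown disturbance correlated with the regressor.

With measured random inputs, finite-sample guarantees are available for
linearly parameterized nonlinear systems \cite{Musavi}. Blind identification
replaces the measurement by structure. The input is taken to lie in a known
subspace \cite{Ohlsson}, to be piecewise constant \cite{Ohlsson2}, or to be
sparse \cite{Poe}. Exact recovery under adversarial forcing is possible if the
forcing has balanced signs or vanishes more than half of the time \cite{Kim}.
A general signal with bounded derivative has none of these properties.

For ergodic diffusions, drift parameters can be estimated at the rate
$T^{-1/2}$ \cite{Kutoyants}. For the Ornstein--Uhlenbeck process this remains
true under a periodic forcing with finitely many unknown coefficients
\cite{DFK}. Differencing removes a nonparametric trend from an autoregression
when the trend varies on the scale of the whole record \cite{HVK}. Here the
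input varies on the same time scale as the dynamics. Each unit of time brings
new nuisance parameters, as in the problem of Neyman and Scott \cite{NS}, and
least squares is inconsistent.

This paper keeps the drift structure and the input bounds of \cite{Wafi} and
models the disturbance as white noise. Under the true model the residual is
white at fine time scales, whatever the input. We show that no other
dissipative model has this property, and we quantify the discrepancy. To our
knowledge, no earlier result gives consistent identification uniformly over
this input class. The contributions are the following.

\begin{enumerate}[leftmargin=*]
\item Theorem~\ref{thm:upper} identifies every source in a compact, smooth,
linearly parameterized, dissipative family from one continuously observed state
path. For open-loop inputs in a H\"older ball of order $s>1/2$, the rate is
$T^{-(2s-1)/(4s+1)}$. Multistable sources are allowed, and no small-gain or
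excitation condition is imposed.

\item Proposition~\ref{prop:coercive} is the main step. It shows that the
fine-scale second moments of the residual, together with a stationarity
identity, bound the parameter error linearly.

\item Corollary~\ref{cor:network} gives the same rate and almost sure
convergence at all nodes of a directed network rooted at the source.
Corollary~\ref{cor:finite} reduces the data needed by the estimator to finitely
many running sums when the drifts are contracting.

\item Theorem~\ref{thm:lower} shows that the rate is optimal up to a constant,
and that no polynomial rate exists for $s\le1/2$. It applies to families
containing a ball of stable linear systems, under a condition on the input
matrix that holds whenever this matrix has full row rank.
\end{enumerate}

Several tools come from earlier work. Exponential instruments go back to Bierens
\cite{Bierens}. The curl of a drift and an associated Schr\"odinger potential
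are known to govern the bridges of a diffusion, and to appear in Gaussian
integration by parts \cite{Krener,RT,CvR}. The last step of
Proposition~\ref{prop:coercive} is a form of the uniqueness of ground states
\cite{Pinsky}. Our lower bound replaces Gaussian coefficients by bounded ones
with matching moments, as is done for variance estimation in \cite{WBCL}. The
new ingredients are an excursion argument that decouples the potential from the
unknown input, and a pair of nearly indistinguishable linear sources.

Sections~\ref{sec:network} and~\ref{sec:problem} describe the network and the
source. Section~\ref{sec:id} presents the estimator and the results,
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion}
lists open questions. All proofs are in the Appendix.

\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for
the spectral norm of a matrix. The Jacobian of $f$ is $Df$, the derivative in
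the direction $e$ is $\partial_e$, and $\Delta$ is the Laplacian. The imaginary
unit is $\ii$, and $\TV$ is the total variation distance.

\section{Communication Network}\label{sec:network}

Agent $0$ is the source and agents $1,\dots,m$ are sensing nodes. The weight
$w_{ij}\ge0$ is positive when node $i$ receives information from agent $j\ne i$.
A node with $w_{i0}>0$ observes the source state. Let
$\mathbb A_0=\diag\{w_{10},\dots,w_{m0}\}$, and define
$\mathbb L\in\R^{m\times m}$ by $[\mathbb L]_{ij}=-w_{ij}$ for $i\ne j$ and
$[\mathbb L]_{ii}=\sum_{0\le j\le m,\,j\ne i}w_{ij}$.

\begin{remark}[Source reachability]\label{rem:reach}
We assume that a directed path leads from the source to each node. Then
$-\mathbb L$ is Hurwitz \cite{RB,Wafi}. Links need not be bidirected, and the
weights need not be normalized.
\end{remark}

\section{Problem Formulation}\label{sec:problem}

For $\theta=(A,C)\in\R^{n\times n}\times\R^{n\times n_g}$ let
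$f_\theta(y)\coloneqq Ay+Cg(y)$, where $g:\R^n\to\R^{n_g}$ is known. The source
state $x_t\in\R^n$ obeys
\begin{equation}\label{eq:source}
 dx_t=\bigl(f_{\theta_0}(x_t)+v(t)\bigr)\,dt+dW_t,
 \qquad v=B_0u_0 .
\end{equation}
The parameter $\theta_0=(A_0,C_0)$ and the input $u_0$ are \emph{unknown}. The
process $W$ is a standard Brownian motion with filtration $(\cF_t)$, and the
initial state is deterministic with norm at most $x^\ast$. A noise term
$\sigma\,dW_t$ with constant invertible $\sigma$ reduces to this case by a
linear change of coordinates, since the quadratic variation of $x$ reveals
$\sigma\sigma^\top$.

\begin{assumption}\label{as:g}
The map $g$ is smooth, and each of its derivatives of order at least one is
bounded. The constant $1$, the coordinate functions, and the components of $g$
are linearly independent on $\R^n$.
\end{assumption}

\begin{assumption}\label{as:diss}
The parameter $\theta_0$ lies in a known compact set $\Theta$. There are
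$\lambda_0,\lambda_1>0$ such that each $\theta\in\Theta$ admits a symmetric
matrix $P_\theta$ with
\[
 \lambda_0I_n\preceq P_\theta\preceq I_n,\qquad
 y^\top P_\theta f_\theta(y)\le\lambda_1-\lambda_0\|y\|^2
 \quad\text{for all }y\in\R^n .
\]
\end{assumption}

For $s,L>0$ and $\ell=\lceil s\rceil-1$, let $\mathcal U_s(L)$ be the set of
$v:[0,\infty)\to\R^n$ whose derivatives of orders $0,\dots,\ell$ are bounded by
$L$ and satisfy $\|v^{(\ell)}(t)-v^{(\ell)}(r)\|\le L|t-r|^{s-\ell}$.

\begin{assumption}\label{as:input}
The forcing $v$ is deterministic and belongs to $\mathcal U_s(L)$ for a known
$s>1/2$.
\end{assumption}

\begin{remark}[Scope of the assumptions]
Linear independence only excludes redundant parameters and constants that the
input could absorb. If $g$ is bounded, Assumption~\ref{as:diss} holds for every
compact $\Theta$ whose matrices $A$ are Hurwitz, however large $C$ is. The input
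bounds of \cite{Wafi} correspond to $s=1$. Random inputs in $\mathcal U_s(L)$
that are independent of $W$ are covered by conditioning. The estimator will use
neither $B_0$ nor $L$.
\end{remark}

\textbf{Main objective}: Make the estimate of $(A_0,C_0)$ at every node converge
to the true value, uniformly over the admissible inputs and without
communicating any input, and determine how fast this can be done. The relevant
exponent will be
\[
 \rho\coloneqq\frac{2s-1}{4s+1}.
\]

\section{Distributed Identification}\label{sec:id}

We first define the residual statistics and compute their conditional means. We
then show that these means determine the parameter, and derive the upper and
lower bounds. Assumptions~\ref{as:g}--\ref{as:input} are in force in
Sections~\ref{sub:stat}--\ref{sub:conv}. Unless stated otherwise, constants
there depend only on $g,\Theta,s,L,x^\ast$.

\subsection{Residual Statistics at a Fine Scale}\label{sub:stat}

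A node that observes the source can compute, for any candidate $\theta$, the
residual $Y_t=x_t-\int_0^tf_\theta(x_r)\,dr$. With
$\tilde f\coloneqq f_\theta-f_{\theta_0}$, it satisfies
\begin{equation}\label{eq:residual}
 dY_t=dW_t+\bigl(v(t)-\tilde f(x_t)\bigr)\,dt .
\end{equation}
Let $\psi_1,\psi_2$ be the orthonormal Legendre polynomials on $[0,1]$ of
degrees $\lceil s\rceil$ and $\lceil s\rceil+1$. Put
$\Psi_a(r)=\int_0^r\psi_a$, so that $\Psi_a(0)=\Psi_a(1)=0$, and
\[
 \kappa_1\coloneqq\int_0^1\Psi_1^2>0,\qquad
 \kappa_2\coloneqq\int_0^1\psi_2\Psi_1\ne0 .
\]
The second constant is nonzero because $\Psi_1$ and $\psi_2$ have the same
degree. For a horizon $T\ge4$ set
\[
 h=T^{-1/(4s+1)},\qquad K=\lfloor(T-2)/h\rfloor,\qquad t_k=1+kh .
\]
For $0\le k<K$, $\tau\in(0,1]$, and $\omega=(\gamma,\alpha,\beta)\in\R^{3n}$,
define the residual coefficients and the instruments
\begin{align*}
 \xi_{a,k}&=h^{-1/2}\int_{t_k}^{t_k+h}
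   \psi_a\Bigl(\frac{t-t_k}{h}\Bigr)\,dY_t,\qquad a=1,2,\\
 Z_k&=\exp\Bigl(\ii\gamma^\top x_{t_k-\tau}
   +\ii\alpha^\top(Y_{t_k}-Y_{t_k-\tau})
   +\ii\beta^\top(Y_{t_k+\tau}-Y_{t_k})\Bigr).
\end{align*}
For a unit vector $e\in\R^n$ let
\begin{equation}\label{eq:S}
 S_1(\theta)=\frac{\mathbf 1_{\{\tau\ge h\}}}{K}\sum_{k=0}^{K-1}
   Z_k\bigl((e^\top\xi_{1,k})^2-1\bigr),\qquad
 S_2(\theta)=\frac1K\sum_{k=0}^{K-1}
   \exp(\ii\gamma^\top x_{t_k})\,\xi_{2,k}\xi_{1,k}^\top .
\end{equation}
For functions of $(\omega,\tau,e)$, let $\|\cdot\|_\ast$ be the $L^2$ norm under
the product of the standard Gaussian law for $\omega$ and the uniform laws for
$\tau$ and $e$. The estimator is any measurable choice of
\begin{equation}\label{eq:estimator}
 \hat\theta_T\in\operatorname*{arg\,min}_{\theta\in\Theta}\|S(\theta)\|_\ast,
 \qquad \|S\|_\ast\coloneqq\|S_1\|_\ast+\|S_2\|_\ast .
\end{equation}

To describe one summand, move the time origin to $t_k$, drop the index $k$, and
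write $\E_0$ for expectation given $\cF_0$. Put
\[
 \epsilon=\|\theta-\theta_0\|,\quad F=Df_{\theta_0},\quad
 \tilde F=D\tilde f,\quad q=e^\top\tilde Fe,\quad
 \cL_w=\tfrac12\Delta+(f_{\theta_0}+w)^\top\nabla\quad(w\in\R^n).
\]
Let $\dot J_t=F(x_t)J_t$ with $J_0=I_n$, and
$\Gamma=\int_0^\tau\tilde F(x_t)J_t\,dt$. With all functions evaluated at the
current state $x_0$, define
\begin{equation}\label{eq:MQ}
 M=\cL_{v(0)}q+2e^\top\tilde FFe+\|\tilde F^\top e\|^2,\qquad
 Q=\nabla q-\partial_e^2\tilde f
   -\Gamma\bigl(\nabla q+\partial_e^2f_{\theta_0}\bigr).
\end{equation}

\begin{lemma}[Fine-scale expansion]\label{lem:expansion}
For $\theta\in\Theta$ and $h\le\tau\le1$,
\begin{subequations}
\begin{align}
 \E_0\bigl[Z\bigl((e^\top\xi_1)^2-1\bigr)\bigr]
 &=\kappa_1h^2\,\E_0\bigl[Z(M+\ii\beta^\top Q)\bigr]
   +O(\epsilon h^{5/2}+h^{2s+1}),\label{eq:exp1}\\
 \E_0\bigl[\xi_2\xi_1^\top\bigr]
 &=\kappa_2h\,(\tilde F^\top-\tilde F)(x_0)
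   +O(\epsilon h^{3/2}+h^{2s+1}).\label{eq:exp2}
\end{align}
\end{subequations}
The implied constants are at most a fixed multiple of
$(1+\|x_0\|^2)(1+\|\omega\|^2)$.
\end{lemma}

In \eqref{eq:exp1}, a wrong model contributes at order $h^2$, while the input
alone contributes at order $h^{2s+1}$. This comparison is the origin of the
threshold $s=1/2$.

\subsection{Coercivity of the Moment Conditions}

The leading term in \eqref{eq:exp1} still contains $v(0)$, which is correlated
with the state when we average over time. We must show that no input can make
this term cancel.

Let $\mathcal K\subset C([-1,1];\R^n)$ be the compact set of functions bounded
by $L$ that have $\frac12$-H\"older constant at most $2L$. For $b>0$ let
$\mathcal P_b$ be the set of probability measures $\mu$ on
$\R^n\times\mathcal K$ whose first marginal has second moment at most $b$. Under
$\E_\mu$, the pair $(x_{-1},v)$ has law $\mu$, and $x$ solves \eqref{eq:source}
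on $[-1,1]$ with an independent Brownian motion. Define
\begin{align*}
 \cM_1&=\E_\mu\bigl[Z(M+\ii\beta^\top Q)\bigr],\\
 \cM_2&=\E_\mu\bigl[\exp(\ii\gamma^\top x_0)
        (\tilde F^\top-\tilde F)(x_0)\bigr],\\
 \cM_3&=\E_\mu\bigl[(\cL_{v(0)}\tilde f)(x_0)\bigr].
\end{align*}

\begin{proposition}[Coercivity]\label{prop:coercive}
For each $b>0$ there is $c_b>0$ such that, for all $\theta_0,\theta\in\Theta$
and $\mu\in\mathcal P_b$,
\[
 \|\cM_1\|_\ast+\|\cM_2\|_\ast+\|\cM_3\|\ \ge\ c_b\,\|\theta-\theta_0\| .
\]
\end{proposition}

The term $\cM_3$ is the mean rate of change of $\tilde f(x_t)$, so it is small
for time averages along a long trajectory. The term $\cM_2$ detects every error
$\tilde f$ that is not a gradient. For gradient errors, the instruments $Z$ can
be combined to select paths that move quickly to a prescribed point and return.
Such a round trip carries no information about the input, and so the potential
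associated with $\tilde f$ is sampled independently of $v$. This is why $Z$ uses
data on both sides of the block.

\subsection{Convergence of the Estimates}\label{sub:conv}

Let $\bar S_a(\theta)$ be obtained from \eqref{eq:S} by replacing the $k$th
summand with its conditional expectation given $\cF_{t_k-1}$.

\begin{lemma}[Fluctuations]\label{lem:fluct}
We have
$\E\sup_{\theta\in\Theta}\|S(\theta)-\bar S(\theta)\|_\ast^2=O(h/T)$.
\end{lemma}

The three preceding statements combine to give the main result.

\begin{theorem}[Exact identification]\label{thm:upper}
Under Assumptions~\ref{as:g}--\ref{as:input} there are constants $c_1,T_1$,
depending only on $g,\Theta,s,L,x^\ast$, such that the estimator
\eqref{eq:estimator} satisfies
\[
 \sup_{\theta_0\in\Theta}\ \sup_{v\in\mathcal U_s(L)}
 \E\|\hat\theta_T-\theta_0\|^2\le c_1T^{-2\rho},\qquad T\ge T_1 .
\]
In particular, the root-mean-square error is $O(T^{-1/5})$ when the input and
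its derivative are bounded.
\end{theorem}

To distribute the estimate, each node with $w_{i0}>0$ sets
$\theta^\star(t)=\hat\theta_{2^j}$ for $2^j\le t<2^{j+1}$ and $j\ge2$, and uses
a fixed element of $\Theta$ for $t<4$. All nodes then run the usual
leader-following consensus law, from deterministic initial values:
\begin{equation}\label{eq:consensus}
 \dot\theta_i=w_{i0}(\theta^\star-\theta_i)
 +\sum_{1\le j\le m,\ j\ne i}w_{ij}(\theta_j-\theta_i),\qquad i=1,\dots,m .
\end{equation}

\begin{corollary}[Network identification]\label{cor:network}
Under the conditions of Theorem~\ref{thm:upper} and Remark~\ref{rem:reach},
every node satisfies $\E\|\theta_i(t)-\theta_0\|^2=O(t^{-2\rho})$ and
$\theta_i(t)\to\theta_0$ almost surely. The constant depends also on the weights
and the initial estimates.
\end{corollary}

The criterion \eqref{eq:estimator} uses the whole record. For contracting
drifts, finitely many instruments suffice.

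\begin{corollary}[Finite memory]\label{cor:finite}
In addition to Assumptions~\ref{as:g}--\ref{as:input}, suppose that each
$\theta\in\Theta$ admits $\Sigma_\theta\succ0$ with
\begin{equation}\label{eq:contract}
 Df_\theta(y)\Sigma_\theta+\Sigma_\theta Df_\theta(y)^\top\preceq-I_n
 \quad\text{for all }y\in\R^n .
\end{equation}
Let $\chi$ range over the constant $1$ and the entries of $Dg$. Then
Theorem~\ref{thm:upper} also holds for any measurable minimizer over $\Theta$ of
\[
 \sum_\chi\Bigl(
 \Bigl\|\frac1K\sum_k\chi(x_{t_k})(\xi_{1,k}\xi_{1,k}^\top-I_n)\Bigr\|
 +\Bigl\|\frac1K\sum_k\chi(x_{t_k})\xi_{2,k}\xi_{1,k}^\top\Bigr\|\Bigr).
\]
For a given horizon, the matrices inside the norms are quadratic polynomials in
$\theta$ whose coefficients are running sums.
\end{corollary}

\subsection{A Fundamental Limit}

Let $\mathcal R_T(s)=\inf\sup\E\|\hat\theta-\theta_0\|^2$. The infimum is over
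all estimators based on $(x_t)_{0\le t\le T}$. The supremum is over
$\theta_0\in\Theta$ and $v\in\mathcal U_s(L)$ with values in the range of $B_0$,
and the initial state is zero.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $A_\ast$ be Hurwitz, and let $\Theta$ contain
$\{(A,0):\|A-A_\ast\|_2\le a\}$ for some $a>0$. Suppose that the range of $B_0$
contains a nonzero subspace invariant under $A_\ast^\top$, as it does whenever
$B_0$ has full row rank. Then, for every $L>0$:
\begin{enumerate}[leftmargin=*]
\item[i.] If $s>1/2$, there is $c_2>0$ such that
$\mathcal R_T(s)\ge c_2T^{-2\rho}$ for all large $T$.
\item[ii.] If $0<s\le1/2$, then $T^\delta\mathcal R_T(s)\to\infty$ for every
$\delta>0$.
\end{enumerate}
\end{theorem}

When both theorems apply, the minimax root-mean-square error has exact order
$T^{-\rho}$. For $s=1$, withholding the input thus changes the usual parametric
rate $T^{-1/2}$ into $T^{-1/5}$. The lower bound applies to centralized
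estimators, so communication among the sensing nodes cannot improve it.

\section{Analytical Examples}\label{sec:examples}

\subsection{Sources Covered by the Results}

The benchmark of \cite{Wafi} has $g(y)=(\sin y^{(1)},\tanh y^{(2)})^\top$ and
\[
 A_0=\begin{bmatrix}-0.80&0.30\\-0.20&-0.65\end{bmatrix},\qquad
 C_0=\begin{bmatrix}0.06&0\\0.10&0.05\end{bmatrix}.
\]
Here $A_0+A_0^\top\preceq-1.2I_2$ and $\|C_0Dg\|_2\le0.13$. Hence
\eqref{eq:contract} holds near $(A_0,C_0)$ with $\Sigma_\theta=2I_2$, and
Corollary~\ref{cor:finite} applies to the white-noise version of this source.
The bistable drift $-y+2\tanh y$ is not contracting, but
Theorem~\ref{thm:upper} covers it.

For a linear source, \eqref{eq:exp2} determines $A_0-A_0^\top$. Once $A-A_0$ is
symmetric, $M=e^\top(A^\top A-A_0^\top A_0)e$. The data therefore give a Riccati
equation, and stability selects its root.

\subsection{Failure of Least Squares}

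Let $dx=(-x+\sin t)\,dt+dW$. Then $T^{-1}\int_0^Tx\,dx\to-\frac12$ and
$T^{-1}\int_0^Tx^2dt\to\frac12+\frac14$. The least-squares estimate of $A_0=-1$
converges to $-2/3$, although the regressor is exciting. Fitting an additional
constant input does not change the limit, because the time average of $x$ is
zero.

\subsection{The Roles of Noise and Dissipativity}

Replace $dW$ in \eqref{eq:source} by a bounded deterministic disturbance,
possibly zero, and let $v\in\mathcal U_1(L/2)$. Then $x$ and $\dot x$ are
bounded. Take $\theta$ close to $\theta_0$, with the columns of
$\theta-\theta_0$ in the range of $B_0$. The deterministic forcing
$v(t)-\tilde f(x_t)$ lies in $\mathcal U_1(L)$ and in the range of $B_0$, and it
produces the same trajectory under $\theta$. Thus no excitation condition on the
state gives exact identification in the deterministic model.

Assumption~\ref{as:diss} cannot simply be dropped either. Starting from zero,
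the diffusion $dx=\tanh x\,dt+dW$ has density $\exp(-T/2)\cosh x_T$ with respect
to Wiener measure. So does a Brownian motion whose constant drift is $\pm1$ with
equal probabilities \cite{RP}. With $g=\tanh$, the parameters $(0,1)$ and
$(0,0)$ therefore cannot be distinguished uniformly over constant inputs.

\section{Conclusion and Future Work}\label{sec:conclusion}

A smooth, linearly parameterized, dissipative source driven by nondegenerate
white noise can be identified from its state path under any open-loop input in
a H\"older ball of order $s>1/2$. The rate $T^{-(2s-1)/(4s+1)}$ is attained
throughout a rooted network and is optimal under the conditions of
Theorem~\ref{thm:lower}.

The constant in Proposition~\ref{prop:coercive} comes from compactness and is
not explicit, and the minimization in \eqref{eq:estimator} is nonconvex. The
lower bound uses linear sources. Faster rates may hold near particular nonlinear
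sources, or when the condition on $B_0$ fails. Feedback inputs, measurement
noise, and partial state observations are not treated here.

\appendix
\section{Proofs}

We write $\lesssim$ for an inequality up to a constant factor, and we use three
standard facts.

First, It\^o's formula for powers of $y^\top P_{\theta_0}y$ shows that every
moment of $x_t$ is bounded, uniformly in $t$, $\theta_0$, and $v$.

Second, let $\theta\in\Theta$ and $w\in\R^n$. The diffusion with drift
$f_\theta+w$ has an invariant probability measure with finite moments of all
orders \cite{Khas}. This measure has full support. Indeed, by Girsanov's theorem
the transition laws have full support for every bounded forcing.

Third, let $\mathsf D$ denote the Malliavin derivative. For a square-integrable
adapted process $\Phi$ and a functional $G$ with $G$ and $\mathsf DG$ square
integrable,
\begin{equation}\label{eq:duality}
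 \E_0\Bigl[G\int\Phi_t^\top dW_t\Bigr]=\E_0\int(\mathsf D_tG)\,\Phi_t\,dt .
\end{equation}
Moreover, $\mathsf D_tx_r=J_rJ_t^{-1}$ for $0\le t\le r$
\cite[Sections 1.3 and 2.2]{Nualart}. This last formula uses that $v$ does not
depend on $W$.

\paragraph*{Proof of Lemma~\ref{lem:expansion}:}
For random variables, $O(\cdot)$ denotes a bound in every conditional moment.
The constants that occur are at most quadratic in $\|x_0\|$ and in $\|\omega\|$.
Note that $\epsilon$ is bounded and that all derivatives of $\tilde f$ of
positive order are $O(\epsilon)$. On $[0,h]$, both $x_t-x_0$ and $v(t)-v(0)$ are
$O(h^{1/2})$.

Let $\eta_a(t)=h^{1/2}\Psi_a(t/h)$ on $[0,h]$ and $\eta_a=0$ elsewhere. By
\eqref{eq:residual},
\begin{equation}\label{eq:xi}
 \xi_a=\int\dot\eta_a\,dW+\int\dot\eta_av\,dt-\int\dot\eta_a\tilde f(x_t)\,dt .
\end{equation}
The second term is deterministic. It is $O(h^{s+1/2})$ because $\psi_a$ is
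orthogonal to the Taylor polynomial of $v$ of degree $\lceil s\rceil-1$.
Integration by parts and It\^o's formula give
\begin{equation}\label{eq:third}
 -\int\dot\eta_a\tilde f(x_t)\,dt=\int\eta_a\,d\tilde f(x_t)
 =\tilde F(x_0)\int\eta_a\,dW+O(\epsilon h^{3/2}).
\end{equation}
Since $\int\dot\eta_1\dot\eta_2=0$ and
$\int\dot\eta_2\eta_1=-\int\eta_2\dot\eta_1=\kappa_2h$, the It\^o isometry
yields \eqref{eq:exp2}.

For \eqref{eq:exp1}, put $\eta=\eta_1$, so that $\int\dot\eta^2=1$ and
$\int\eta^2=\kappa_1h^2$. Write $e^\top\xi_1=N+\nu+H$ according to the three
terms of \eqref{eq:xi}. Then $N$ is standard Gaussian and
\[
 H=H_0+O(\epsilon h^{3/2}),\qquad
 H_0\coloneqq e^\top\tilde F(x_0)\int\eta\,dW=O(\epsilon h).
\]
Let a prime denote the derivative with respect to the Brownian path in the
direction $\eta e$. We have $N'=1$, and \eqref{eq:duality} gives
$\E_0[NG]=\E_0G'$. The variational equations are
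\[
 x_t'=\eta(t)e+\int_0^tF(x_r)x_r'\,dr,\qquad
 x_t''=\int_0^tJ_tJ_r^{-1}D^2f_{\theta_0}(x_r)[x_r',x_r']\,dr .
\]
By Gronwall's inequality,
\begin{equation}\label{eq:var}
\begin{aligned}
 x_t'&=\eta(t)e+O(h^{3/2}),\qquad x_t''=O(h^2) &&(0\le t\le1),\\
 x_t'&=\eta(t)e+F(x_0)e\textstyle\int_0^t\eta+O(h^2) &&(0\le t\le h),\\
 x_t''&=\kappa_1h^2J_t\,\partial_e^2f_{\theta_0}(x_0)+O(h^{5/2})
   &&(h\le t\le1).
\end{aligned}
\end{equation}

The instrument $Z$ is an $\cF_0$-measurable factor times
$\exp(\ii\beta^\top R)$, where $R=Y_\tau-Y_0$. Since $\eta(\tau)=0$, equations
\eqref{eq:residual} and \eqref{eq:var} give
\[
 R'=O(\epsilon h^{3/2}),\qquad
 R''=-\kappa_1h^2\bigl(\partial_e^2\tilde f
     +\Gamma\partial_e^2f_{\theta_0}\bigr)+O(\epsilon h^{5/2}).
\]
Here and below, functions without an argument are evaluated at $x_0$. Hence
$Z'=O(\epsilon h^{3/2})$ and
\begin{equation}\label{eq:term1}
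 \E_0[Z(N^2-1)]=\E_0Z''
 =-\kappa_1h^2\E_0\bigl[\ii Z\beta^\top
   (\partial_e^2\tilde f+\Gamma\partial_e^2f_{\theta_0})\bigr]
  +O(\epsilon h^{5/2}).
\end{equation}

Next, $\E_0[ZNH]=\E_0[ZH']+\E_0[Z'H]=\E_0[ZH']+O(\epsilon h^{5/2})$. We use
\eqref{eq:var}, the identity $\int\dot\eta(t)\int_0^t\eta\,dt=-\kappa_1h^2$, and
$-2\int\dot\eta\eta\,q(x_t)\,dt=\int\eta^2\,dq(x_t)$ to obtain
\begin{align*}
 2H'&=-2\int\dot\eta\,e^\top\tilde F(x_t)x_t'\,dt\\
 &=\kappa_1h^2\bigl(\cL_{v(0)}q+2e^\top\tilde FFe\bigr)
  +\int\eta^2\,\nabla q(x_t)^\top dW_t+O(\epsilon h^{5/2}).
\end{align*}
For $0\le t\le h$,
\[
 \mathsf D_tZ=\ii Z\beta^\top
 \Bigl(I_n-\int_t^\tau\tilde F(x_r)J_rJ_t^{-1}dr\Bigr)
 =\ii Z\beta^\top(I_n-\Gamma)+O(h).
\]
Applying \eqref{eq:duality} to the stochastic integral in $2H'$ therefore gives
\begin{equation}\label{eq:term2}
 2\E_0[ZNH]=\kappa_1h^2\E_0\Bigl[Z\Bigl(\cL_{v(0)}q+2e^\top\tilde FFe
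   +\ii\beta^\top(I_n-\Gamma)\nabla q\Bigr)\Bigr]+O(\epsilon h^{5/2}).
\end{equation}

Finally, apply \eqref{eq:duality} with $\Phi=\eta\tilde F^\top e$. Since
$\int|\eta|=O(h^{3/2})$, the choice $G=Z$ gives
$\E_0[ZH_0]=O(\epsilon h^{3/2})$, and the choice $G=ZH_0$ gives
\begin{equation}\label{eq:term3}
 \E_0[ZH^2]=\E_0[ZH_0^2]+O(\epsilon h^{5/2})
 =\kappa_1h^2\|\tilde F^\top e\|^2\,\E_0Z+O(\epsilon h^{5/2}).
\end{equation}
The remaining terms are
$\nu^2\E_0Z+2\nu\E_0[Z'+ZH]=O(h^{2s+1}+\epsilon h^{s+2})$, and $s+2>5/2$. Adding
\eqref{eq:term1}--\eqref{eq:term3} proves \eqref{eq:exp1}.
\hfill$\square$

\paragraph*{Proof of Proposition~\ref{prop:coercive}:}
Write $\theta=\theta_0+\epsilon\zeta$ with $\|\zeta\|=1$, and put $p=f_\zeta$,
so that $\tilde f=\epsilon p$. By \eqref{eq:MQ}, the quantities
$M^\circ=M/\epsilon$, $Q^\circ=Q/\epsilon$, and $\Gamma^\circ=\Gamma/\epsilon$
are polynomials in $\epsilon$. Thus they, and
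$\cM_j^\circ=\cM_j/\epsilon$, are also defined at $\epsilon=0$.

Consider the set of $(\theta_0,\epsilon,\zeta,\mu)$ with $\epsilon\ge0$,
$\|\zeta\|=1$, $\theta_0\in\Theta$, $\theta_0+\epsilon\zeta\in\Theta$, and
$\mu\in\mathcal P_b$. It is compact when $\mathcal P_b$ carries the weak
topology. Given $(x_{-1},v)$, the conditional expectations defining
$\cM_j^\circ$ are jointly continuous in all their arguments. They are bounded by
a constant times $(1+\|x_{-1}\|)(1+\|\omega\|)$. Uniform integrability and
dominated convergence show that
$\|\cM_1^\circ\|_\ast+\|\cM_2^\circ\|_\ast+\|\cM_3^\circ\|$ is continuous on
this compact set. It suffices to show that it has no zero.

Suppose that it vanishes at some point. By continuity, the $\cM_j^\circ$ vanish
for all $\omega$, $e$, and $\tau\in(0,1]$. We show that $p$ is constant, which
contradicts Assumption~\ref{as:g}.

\emph{Step 1: the error is a gradient.}
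Uniqueness of Fourier transforms and $\cM_2^\circ=0$ show that $Dp(x_0)$ is
symmetric almost surely. The law of $x_0$ has full support, so $Dp$ is symmetric
everywhere and $p=\nabla\phi$ for a smooth function $\phi$. It follows that
$\nabla q=\partial_e^2\tilde f$, and hence
\[
 M^\circ=\cL_{v(0)}\partial_e^2\phi
   +2\,\partial_ep^\top\partial_ef_{\theta_0}+\epsilon\|\partial_ep\|^2,
 \qquad Q^\circ=-\Gamma^\circ\partial_e^2f_\theta .
\]
We write $M^\circ(y)$ for the first expression evaluated at $y$.

\emph{Step 2: fast excursions.}
By Fourier inversion in $\gamma$, the identity $\cM_1^\circ=0$ remains true when
$\exp(\ii\gamma^\top x_{-\tau})$ is replaced by $\varphi(x_{-\tau})$ with
$\varphi\in C_c^\infty(\R^n)$. Let $W^\ast=\sup_{|t|\le1}\|W_t-W_{-1}\|$. Where
$\varphi(x_{-\tau})\ne0$, the path $x$ and the increments of $Y$ on
$[-\tau,\tau]$ are bounded by a constant times $1+W^\ast$. The expectation is
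therefore an entire function of $(\alpha,\beta)$, and it vanishes on
$\mathbb C^{2n}$.

Fix $z\in\R^n$ and choose $\ii\alpha=z/\tau$ and $\ii\beta=-z/\tau$. Let
$\Lambda_t=z\max\{1-|t|/\tau,0\}$. The exponential factor becomes
$\exp\int\dot\Lambda^\top dY$. Insert \eqref{eq:residual}, divide by
$\exp(\frac12\int\|\dot\Lambda\|^2)$, and apply the Cameron--Martin formula. If
a superscript $\Lambda$ indicates that $W$ is replaced by $W+\Lambda$, the
result is
\begin{equation}\label{eq:tent}
 \E_\mu\Bigl[\varphi(x_{-\tau})\exp(\Xi_\tau)\Bigl(M^\circ(x_0^\Lambda)
  +\tau^{-1}z^\top\Gamma^{\circ,\Lambda}\,
   \partial_e^2f_\theta(x_0^\Lambda)\Bigr)\Bigr]=0,
\end{equation}
where
\[
 \Xi_\tau=\int_0^1z^\top\bigl[v(-\tau r)-v(\tau r)
   -\tilde f(x^\Lambda_{-\tau r})+\tilde f(x^\Lambda_{\tau r})\bigr]\,dr .
\]
As $\tau\to0$, we have
$\sup_{|t|\le\tau}\|x_t^\Lambda-x_0-\Lambda_t\|\to0$ almost surely. Since
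$\Lambda$ is even, $\Xi_\tau\to0$. Since $Dp$ is symmetric and
$J_t^\Lambda=I_n+O(\tau)$ on $[0,\tau]$,
\[
 \tau^{-1}z^\top\Gamma^{\circ,\Lambda}\ \to\
 \int_0^1z^\top Dp(x_0+rz)\,dr=\bigl(p(x_0+z)-p(x_0)\bigr)^\top .
\]
The integrand in \eqref{eq:tent} is bounded by $c\exp(cW^\ast)$ with $c$
independent of $\tau$. Dominated convergence gives
\begin{equation}\label{eq:limit}
 \E_\mu\Bigl[\varphi(x_0)\Bigl(M^\circ(y)
  +\bigl(p(y)-p(x_0)\bigr)^\top\partial_e^2f_\theta(y)\Bigr)
  \Big|_{y=x_0+z}\Bigr]=0 .
\end{equation}

\emph{Step 3: the averaged potential is constant.}
For $x,w\in\R^n$ define
\[
 U_{x,w}(y)=\cL_w\phi(y)+\frac\epsilon2\|p(y)\|^2-p(x)^\top f_\theta(y).
\]
Using $f_\theta=f_{\theta_0}+\epsilon p$, we find
\begin{equation}\label{eq:gradU}
 \nabla U_{x,w}(y)=\cL_wp(y)+Df_\theta(y)^\top\bigl(p(y)-p(x)\bigr).
\end{equation}
Differentiating once more shows that the expression multiplying $\varphi(x_0)$
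in \eqref{eq:limit} is $\partial_e^2U_{x_0,v(0)}(x_0+z)$.

The function $U_{x,w}$ is affine in $w$. Put
$\bar v(x)=\E_\mu[v(0)\mid x_0=x]$. Since $\varphi$ is arbitrary,
$\partial_e^2U_{x,\bar v(x)}(x+z)=0$ for almost every $x$ under the law of
$x_0$. Letting $(z,e)$ run through a countable dense set, we conclude that
$U_{x,\bar v(x)}$ is an affine function on $\R^n$ for almost every $x$. Setting
$y=x$ in \eqref{eq:gradU} shows that its slope is $\cL_{\bar v(x)}p(x)$. The
mean of this slope is $\cM_3^\circ=0$. Hence $y\mapsto\E_\mu U_{x_0,v(0)}(y)$ is
constant.

Let $\bar w=\E_\mu v(0)$, $\bar p=\E_\mu p(x_0)$, and
$\phi_1(y)=\phi(y)-\bar p^\top y$. Up to an additive constant,
$\E_\mu U_{x_0,v(0)}$ equals
$\cL_{\bar w}\phi_1+\frac\epsilon2\|\nabla\phi_1\|^2$. Thus, for some
$c_\ast\in\R$,
\begin{equation}\label{eq:ground}
 \cL_{\bar w}\phi_1+\frac\epsilon2\|\nabla\phi_1\|^2=c_\ast
 \qquad\text{on }\R^n .
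\end{equation}

\emph{Step 4: both models are recurrent.}
Let $\pi$ be an invariant probability measure for $\cL_{\bar w}$. The generator
$\cL^\dagger=\cL_{\bar w}+\epsilon\nabla\phi_1^\top\nabla$ has drift
$f_\theta+\bar w-\epsilon\bar p$. Since $\theta\in\Theta$, it also has an
invariant probability measure $\pi^\dagger$. Equation \eqref{eq:ground} can be
written as $\cL^\dagger\phi_1-\frac\epsilon2\|\nabla\phi_1\|^2=c_\ast$. All
functions involved have polynomial growth, so integration gives
\[
 c_\ast=\frac\epsilon2\int\|\nabla\phi_1\|^2\,d\pi
       =-\frac\epsilon2\int\|\nabla\phi_1\|^2\,d\pi^\dagger .
\]
If $\epsilon>0$, both integrals vanish. If $\epsilon=0$, then $c_\ast=0$ and
$\cL_{\bar w}\phi_1=0$, so that
$\int\|\nabla\phi_1\|^2d\pi=\int\cL_{\bar w}(\phi_1^2)\,d\pi=0$. In both cases
$p\equiv\bar p$, because $\pi$ has full support.
\hfill$\square$

\paragraph*{Proof of Lemma~\ref{lem:fluct}:}
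For an $\cF_{t_k+1}$-measurable variable $X_k$, put
$X_k^c=X_k-\E[X_k\mid\cF_{t_k-1}]$. The variables $X_k^c$ and $X_l^c$ are
orthogonal when $|t_k-t_l|\ge2$. Consequently,
\begin{equation}\label{eq:orth}
 \E\Bigl\|\frac1K\sum_kX_k^c\Bigr\|^2\lesssim\frac1T\max_k\E\|X_k\|^2 .
\end{equation}
We apply the Sobolev embedding for Hilbert-valued functions on a ball containing
$\Theta$. It suffices to show that $S-\bar S$ and each of its
$\theta$-derivatives have second moment $O(h/T)$ at fixed
$(\theta,\omega,\tau,e)$. The constants must be uniform in $\theta,\tau,e$ and
polynomial in $\|\omega\|$, as all constants below are. Here $O(\cdot)$ refers
to unconditional moments.

By \eqref{eq:xi} and \eqref{eq:third}, $\xi_{a,k}$ equals its Brownian part plus
a remainder that is affine in $\theta$, with coefficients $O(h)$. Each
$\theta$-derivative of $Z_k$ is $O(1)$. By \eqref{eq:orth}, all terms containing
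a remainder contribute $O(h^2/T)$. What is left of $S_2$ is an average of
martingale differences that do not depend on $\theta$. It contributes
$O(1/K)=O(h/T)$.

What is left of $S_1$, or of one of its derivatives, is the average of
$X_k=G_k(N_k^2-1)$. Here $N_k$ is the Brownian part of $e^\top\xi_{1,k}$, and
$G_k$ is $Z_k$ or one of its $\theta$-derivatives. The variable $G_l$ is a
smooth function of $x_{t_l-\tau}$, $x_{t_l}$, $x_{t_l+\tau}$, and the integrals
of $(x,g(x))$ between these times.

Let a prime denote the derivative used in Lemma~\ref{lem:expansion}, for block
$k$. The first estimate in \eqref{eq:var} holds on any interval of fixed length.
It gives $G_l'=O(h^{3/2})$ whenever $|t_k-t_l|<2$ and
$t_l\pm\tau\notin(t_k,t_k+h)$. This includes $l=k$, since $\tau\ge h$. Hence
$\E[X_k\mid\cF_{t_k-1}]=\E[N_kG_k'\mid\cF_{t_k-1}]=O(h^{3/2})$. For such pairs
with $l\ne k$ we have $N_l'=0$, so
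\[
 \E[X_k\overline{X_l}]
 =\E\bigl[N_k\,(G_k\overline{G_l})'\,(N_l^2-1)\bigr]=O(h^{3/2}),
\]
where the bar denotes complex conjugation. Thus, for each $l$, the covariance
$\E[X_k^c\overline{X_l^c}]$ is $O(1)$ for at most three indices $k$, is
$O(h^{3/2})$ for $O(1/h)$ further indices, and vanishes otherwise. The second
moment of $K^{-1}\sum_kX_k^c$ is therefore $O(1/K)$.
\hfill$\square$

\paragraph*{Proof of Theorem~\ref{thm:upper}:}
Let $\mu_T$ be the empirical measure of the pairs
$(x_{t_k-1},v(t_k+\cdot))\in\R^n\times\mathcal K$, $0\le k<K$. By the Markov
property, an average over $k$ of conditional expectations given $\cF_{t_k-1}$ is
an expectation under $\E_{\mu_T}$. We evaluate $\cM_1,\cM_2,\cM_3$ at $\mu_T$.

Let $G$ be smooth, with derivatives of polynomial growth. A Riemann sum
approximation, It\^o's formula, and the Burkholder--Davis--Gundy inequality
give, in every moment,
\begin{equation}\label{eq:average}
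 \frac1K\sum_k(\cL_{v(t_k)}G)(x_{t_k})
 =\frac1{Kh}\int_{t_0}^{t_K}(\cL_{v(t)}G)(x_t)\,dt+O(h^{1/2})=O(h^{1/2}).
\end{equation}
The same holds on the grid $t_k-1$. Since $h$ is a negative power of $T$, each
such average exceeds a fixed positive level with probability $O(1/T)$.

Take first $G(y)=y^\top P_{\theta_0}y$ on the grid $t_k-1$. For $\|w\|\le L$ we
have $\cL_wG\le b_0-\lambda_0\|y\|^2$ with a constant $b_0$. Hence
$\mu_T\in\mathcal P_b$ for $b=(b_0+1)/\lambda_0$, except with probability
$O(1/T)$. Take next for $G$ each component of $(y,g(y))$, and use
\eqref{eq:orth} to replace the summands in \eqref{eq:average} by their
conditional expectations. Except with probability $O(1/T)$, this gives
$\|\cM_3\|\le\frac12c_b\|\theta-\theta_0\|$ for all $\theta$.

Let $\mathcal A$ be the event on which both conclusions hold. On $\mathcal A$,
Proposition~\ref{prop:coercive} gives
$\|\cM_1\|_\ast+\|\cM_2\|_\ast\ge c_b\epsilon/2$ for all $\theta\in\Theta$.
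Lemma~\ref{lem:expansion} gives
\[
 \|\bar S_1-\kappa_1h^2\cM_1\|_\ast\lesssim\epsilon h^{5/2}+h^{2s+1},\qquad
 \|\bar S_2-\kappa_2h\,\cM_2\|_\ast\lesssim\epsilon h^{3/2}+h^{2s+1}.
\]
The range $\tau<h$ contributes $O(\epsilon h^{5/2})$ to the first bound, because
$|\cM_1|\lesssim\epsilon(1+\|\omega\|)$. Now use
$\|\bar S\|_\ast\ge\|\bar S_1\|_\ast+h\|\bar S_2\|_\ast$. For large $T$ we
obtain, on $\mathcal A$ and for all $\theta\in\Theta$,
\[
 h^2\|\theta-\theta_0\|\lesssim\|\bar S(\theta)\|_\ast+h^{2s+1},
 \qquad\|\bar S(\theta_0)\|_\ast\lesssim h^{2s+1}.
\]
Since $\|S(\hat\theta_T)\|_\ast\le\|S(\theta_0)\|_\ast$, it follows that
\[
 h^2\|\hat\theta_T-\theta_0\|\lesssim
 \sup_{\theta\in\Theta}\|S(\theta)-\bar S(\theta)\|_\ast+h^{2s+1}
 \qquad\text{on }\mathcal A .
\]
Off $\mathcal A$ the error is at most the diameter of $\Theta$. By
Lemma~\ref{lem:fluct} and $1/T=h^{4s+1}$,
\[
 \E\|\hat\theta_T-\theta_0\|^2\lesssim\frac1{Th^3}+h^{4s-2}+\frac1T
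 \lesssim T^{-2\rho}.
\]
\hfill$\square$

\paragraph*{Proof of Corollary~\ref{cor:network}:}
Theorem~\ref{thm:upper} gives
$\E\|\theta^\star(t)-\theta_0\|^2\lesssim(1+t)^{-2\rho}$. It also gives
$\sum_j\E\|\hat\theta_{2^j}-\theta_0\|^2<\infty$, so
$\theta^\star(t)\to\theta_0$ almost surely. By \eqref{eq:consensus}, the vector
$\tilde\theta$ of stacked and vectorized errors $\theta_i-\theta_0$ satisfies
\[
 \dot{\tilde\theta}=-(\mathbb L\otimes I)\tilde\theta
 +(\mathbb A_0\mathbf 1_m)\otimes\operatorname{vec}(\theta^\star-\theta_0).
\]
The matrix $-\mathbb L$ is Hurwitz. Both claims follow from the variation of
constants formula, with Minkowski's inequality for the first.
\hfill$\square$

\paragraph*{Proof of Corollary~\ref{cor:finite}:}
The instruments $\chi(x_{t_k})$ are bounded and $\cF_{t_k}$-measurable. Hence
Lemma~\ref{lem:expansion} with $\omega=0$ supplies the expansions.
Lemma~\ref{lem:fluct} remains valid, since both leading terms are now martingale
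differences. In Proposition~\ref{prop:coercive}, replace $\cM_1,\cM_2,\cM_3$ by
the families
\[
 \E_\mu[\chi M],\qquad\E_\mu[\chi(\tilde F^\top-\tilde F)],\qquad
 \epsilon\,\E_\mu[\cL_{v(0)}(\chi\tilde\chi)],
\]
where $\chi,\tilde\chi$ range over the instruments and functions are evaluated
at $x_0$. The proof of Theorem~\ref{thm:upper} then applies, with the products
$\chi\tilde\chi$ in \eqref{eq:average}. By the same compactness argument as
before, it remains to exclude a common zero of the three families after division
by $\epsilon$.

Suppose that there is such a zero, and let $G=Dp$. The entries of $G$ are linear
combinations of the instruments. The second family gives
$\E_\mu\|G-G^\top\|^2=0$, so $G$ is symmetric everywhere. The first family then
gives
\begin{equation}\label{eq:sylvester}
 \E_\mu\bigl[\chi\,(\cL_{v(0)}G+GF+Df_\theta^\top G)\bigr]=0
 \quad\text{for every }\chi .
\end{equation}
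Consider the inner product
$\langle G_1,G_2\rangle=\tr(G_1^\top\Sigma_\theta G_2\Sigma_{\theta_0})$. The
third family gives $\E_\mu\cL_{v(0)}\langle G,G\rangle=0$, and therefore
\[
 \E_\mu\langle G,\cL_{v(0)}G\rangle
 =-\frac12\sum_{j=1}^n\E_\mu\langle\partial_jG,\partial_jG\rangle\le0 .
\]
By \eqref{eq:contract},
$\langle G,GF\rangle\le-\frac12\tr(G^\top\Sigma_\theta G)$ and
$\langle G,Df_\theta^\top G\rangle\le0$. By \eqref{eq:sylvester}, the
expectations of these three inner products sum to zero. Hence $G(x_0)=0$ almost
surely, and $p$ is constant. This contradicts Assumption~\ref{as:g}.
\hfill$\square$

\paragraph*{Proof of Theorem~\ref{thm:lower}:}
We first prove item~(i). Let the orthonormal columns of $V$ span the invariant
subspace. Then $V^\top A_\ast=AV^\top$ for a Hurwitz matrix $A$. Let $\Pi\succ0$
solve $A\Pi+\Pi A^\top=-I$, and put
\[
 X=\Pi^{-1},\qquad A_1=A_\ast-\epsilon VXV^\top .
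\]
We compare two linear sources. Source $0$ has matrix $A_\ast$ and no input.
Source $1$ has matrix $A_1$ and a random forcing in the range of $V$,
independent of $W$. Observing $x$ is equivalent to observing
$Y_t=x_t-\int_0^tA_1x_r\,dr$. For both sources, the part of $Y$ orthogonal to
the range of $V$ is a Brownian motion independent of $V^\top Y$. We may
therefore assume that $V=I_n$ and $A=A_\ast$.

\emph{Step 1: two perturbation bounds.}
Let $\mathbb H=L^2([0,T];\R^n)$. For a random $v\in\mathbb H$ independent of
$W$, let $\mathsf P_v$ be the law of $W+\int_0^\cdot v$. This is the law of $Y$
for source $1$. If $\tilde v$ is an independent centered Gaussian element with
covariance operator $\mathcal C$, then
\begin{equation}\label{eq:HS}
 \TV(\mathsf P_{v+\tilde v},\mathsf P_v)\le\|\mathcal C\|_{\rm HS}.
\end{equation}
Indeed, convolution does not increase $\TV$, so we may take $v=0$. In terms of
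the eigenvalues $\sigma_i$ of $\mathcal C$, the relative entropy is then
$\frac12\sum_i(\sigma_i-\log(1+\sigma_i))\le\frac14\sum_i\sigma_i^2$, and
Pinsker's inequality applies.

Fix an integer $d$ with $\rho(d+1)>2$. Let $\zeta$ be standard Gaussian.
Gauss--Hermite quadrature provides a bounded variable $\zeta^\flat$ with the
same first $d$ moments. If both are independent of $(v,W)$, and $u\in\mathbb H$
is deterministic with $\|u\|_{\mathbb H}\le1/2$, then
\begin{equation}\label{eq:swap}
 \TV(\mathsf P_{v+\zeta u},\mathsf P_{v+\zeta^\flat u})
 \lesssim\|u\|_{\mathbb H}^{d+1}.
\end{equation}
Again we may take $v=0$. Expand the two densities with respect to Wiener measure
in Hermite polynomials. Their squared $L^2$ distance is
$\sum_{j>d}(\E\zeta^j-\E(\zeta^\flat)^j)^2\|u\|_{\mathbb H}^{2j}/j!$. Both
squared moments are $O(j!)$, which gives \eqref{eq:swap}.

\emph{Step 2: a Gaussian input that hides the change of matrix.}
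Let $\mathcal Gu(t)=\int_0^t\exp(A(t-r))u(r)\,dr$. For source $0$ we have
$dY=dW+\epsilon Xx\,dt$. Thus the Gaussian noise $dY$ has covariance operator
\[
 (I+\epsilon X\mathcal G)(I+\epsilon X\mathcal G)^\ast
 =I+X(\epsilon\mathcal S+\epsilon^2\mathcal G\mathcal G^\ast)X,
 \qquad\mathcal S\coloneqq\mathcal G\Pi+\Pi\mathcal G^\ast .
\]
The operator $\mathcal S$ is the covariance of the stationary process
$\bar x_t=\int_{-\infty}^t\exp(A(t-r))\,d\bar W_r$, where $\bar W$ is an
independent two-sided Brownian motion. Hence, for source $0$, the law of $Y$ is
$\mathsf P_{v^\circ}$ with $v^\circ$ centered Gaussian of covariance
$X(\epsilon\mathcal S+\epsilon^2\mathcal G\mathcal G^\ast)X$.

The operator $\mathcal S-\mathcal G\mathcal G^\ast$ is the covariance of
$\exp(At)\bar x_0$, and its trace is bounded uniformly in $T$. By \eqref{eq:HS},
\[
 \TV(\mathsf P_{v^\circ},\mathsf P_{v^{\rm g}})\lesssim\epsilon^2,
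 \qquad v^{\rm g}\coloneqq(\epsilon+\epsilon^2)^{1/2}X\bar x .
\]
The input $v^{\rm g}$ is rough and unbounded. The next two steps make it
admissible.

\emph{Step 3: removing the fine scales.}
Take a compactly supported orthonormal wavelet basis $(b_{jk})_{j\ge0,\,k}$ of
$L^2(\R;\R^n)$ of class $C^{\lceil s\rceil}$ \cite{Daub}. Level $0$ includes the
scaling functions, and $k$ indexes both translation and coordinate. Expanding
$d\bar W$ in this basis gives
\[
 v^{\rm g}=(\epsilon+\epsilon^2)^{1/2}\sum_{j,k}\zeta_{jk}u_{jk},\qquad
 u_{jk}(t)=X\int_{-\infty}^t\exp(A(t-r))b_{jk}(r)\,dr,
\]
with independent standard Gaussian variables $\zeta_{jk}$.

For $j\ge1$, the primitive $\beta_{jk}(t)=\int_{-\infty}^tb_{jk}$ is supported
on an interval of length $O(2^{-j})$ and has size $O(2^{-j/2})$. At each level
these intervals have bounded overlap. Integration by parts gives
\[
 u_{jk}(t)=X\beta_{jk}(t)
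 +XA\int_{-\infty}^t\exp(A(t-r))\beta_{jk}(r)\,dr .
\]
Young's convolution inequality now yields, for $0\le\ell\le\lceil s\rceil$,
\begin{equation}\label{eq:wavelet}
 \Bigl\|\sum_kc_ku_{jk}\Bigr\|_{L^2(\R)}\lesssim2^{-j}\|c\|_{\ell^2},\qquad
 \Bigl\|\sum_kc_ku_{jk}^{(\ell)}\Bigr\|_\infty
 \lesssim2^{j(\ell-1/2)}\|c\|_{\ell^\infty}.
\end{equation}
For $j=0$ these bounds follow directly from the definition of $u_{0k}$.

The function $\sum_k\|u_{jk}(t)\|^2$ has period $2^{-j}$, and its integral over
one period is $O(2^{-2j})$. Therefore
\begin{equation}\label{eq:trace}
 \sum_k\|u_{jk}\|_{\mathbb H}^2\lesssim T2^{-j}.
\end{equation}
For $\epsilon\le1$, the covariance of level $j$ of $v^{\rm g}$ thus has operator
norm $O(\epsilon2^{-2j})$ and trace $O(\epsilon T2^{-j})$. Its Hilbert--Schmidt
norm is $O(\epsilon T^{1/2}2^{-3j/2})$. By \eqref{eq:HS}, deleting all levels
$j>j_0$ changes the law by $O(\epsilon T^{1/2}2^{-3j_0/2})$ in total variation.

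\emph{Step 4: bounding the coefficients.}
Replace the remaining $\zeta_{jk}$, one at a time, by independent copies of
$\zeta^\flat$, and call the result $v^\flat$. For small $\epsilon$,
\eqref{eq:swap}--\eqref{eq:trace} bound the total change by
$O(\epsilon^{(d+1)/2}T)$. The passage to infinitely many replacements is
justified because the tails of the series tend to zero in mean square in
$\mathbb H$, and a random shift $\tilde v$ changes the law by at most
$\E\|\tilde v\|_{\mathbb H}$.

Interpolating in \eqref{eq:wavelet} and using $s>1/2$, we see that every
realization of $v^\flat$ has H\"older norm of order $s$ at most a constant times
\[
 \epsilon^{1/2}\sum_{j\le j_0}2^{j(s-1/2)}
 \lesssim\epsilon^{1/2}2^{j_0(s-1/2)} .
\]
Choose $j_0$ with $T^{1/(4s+1)}\le2^{j_0}<2T^{1/(4s+1)}$, and set
$\epsilon=c_02^{-j_0(2s-1)}$, which has order $T^{-\rho}$. Then
$\epsilon T^{1/2}2^{-3j_0/2}\le c_0$ and $\epsilon^{(d+1)/2}T\to0$. For small
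fixed $c_0>0$ and all large $T$, we therefore have
\[
 v^\flat\in\mathcal U_s(L),\qquad(A_1,0)\in\Theta,\qquad
 \TV(\mathsf P_{v^\circ},\mathsf P_{v^\flat})\le\tfrac12 .
\]

For any estimator, the sum of its mean squared errors under the two sources is
at least $\frac12\|A_1-A_\ast\|^2(1-\TV)\ge\frac14\epsilon^2\|X\|^2$. The error
under source $1$ is an average over admissible deterministic inputs. Hence
$\mathcal R_T(s)\ge\epsilon^2\|X\|^2/8$, which proves item~(i).

For item~(ii), let $s\le1/2<s_1\le1$. Then
$\mathcal U_{s_1}(L/2)\subset\mathcal U_s(L)$. Apply item~(i) with $s_1$ so
close to $1/2$ that $2(2s_1-1)/(4s_1+1)<\delta$.
\hfill$\square$

\end{document}
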